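# The Exact Generalization Gap of Partially Adaptive Gradient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Padam divides the momentum by the $p$-th power of the second moment, which connects SGD with momentum ($p=0$) to Amsgrad ($p=1/2$). It was designed to close the generalization gap of adaptive methods, but the evidence that it does so has been experimental. We determine its worst-case generalization gap, up to logarithmic factors, as a function of the exponent, the sample size $n$, the dimension, the total learning rate and an $\ell_r$ bound on the gradients. The result covers nonconvex losses, every batch size and many epochs. For sparse gradients it gives a sharp threshold at $p=1/4$: fitting $k$ features takes a total learning rate of order $k^{1-2p}$ and costs a gap of order $(k/n)^{\min\{1/2,\,1-2p\}}$. Thus Padam matches the worst-case generalization of SGD exactly when $p\le1/4$, and it is polynomially faster for every positive $p$ in this range. For every $p>0$, the worst case is already attained on smooth convex losses with arbitrarily small steps, where SGD is stable.

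## 1 Introduction

Adaptive gradient methods such as Adam [Kingma and Ba, 2015] and Amsgrad [Reddi et al., 2018] give each coordinate its own learning rate. They often reduce the training loss faster than stochastic gradient descent (SGD) and yet reach a worse test loss [Wilson et al., 2017]. Chen et al. [2020] attributed this to excessive adaptivity. Their algorithm, Padam, replaces the square root in Amsgrad by a power $p\in[0,1/2]$. In their experiments, an intermediate $p$ trained quickly and matched the test error of SGD.

Their theory concerns convergence only. Later stability bounds for Adam-type methods depend on a lower bound for the denominator, or require very small total step size [Nguyen et al., 2022; Huang et al., 2026]. To our knowledge, matching upper and lower bounds have not been available for any $p>0$. The question behind Padam has therefore stayed open:

*How much adaptivity can be used before generalization becomes worse than that of SGD, and how much speed does that amount buy?*

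We answer this question in the worst case. Our contributions are the following.

- We give an explicit formula for the worst-case generalization gap of Padam. The upper bound needs no convexity, no smoothness and no lower bound on the denominator.
- We prove a matching lower bound for every $p$ and every batch size. For $p>0$ the hard loss is smooth and convex, so convexity cannot improve the formula.
- For sparse gradients, we compare all exponents at equal training progress. The gap is the same as for SGD up to $p=1/4$ and polynomially worse beyond it. At $p=1/4$ the total learning rate drops from $k$ to $\sqrt k$, and no other fixed preconditioner with the gap of SGD does better.
- For dense gradients, no positive exponent closes the gap. With small steps, Padam can need a sample size linear in the dimension on problems that SGD learns at a dimension-free rate.

### 1.1 Additional Related Work

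Hardt et al. [2016] bounded the gap of SGD by uniform stability. For Adam without momentum, Nguyen et al. [2022] obtained a bound that grows exponentially with the number of steps when $\beta_2$ is fixed. Huang et al. [2026] proved an $O(1/n)$ bound for a variant that switches to SGD, with total step size of order $d^{-1/2}$. Fu and Zheng [2023] used boundedness of the updates in an information-theoretic bound that covers Adam in constant dimension. Vary et al. [2026] studied a fixed preconditioner. Zou et al. [2023] separated Adam from gradient descent on a particular data model. Kunstner and Bach [2025] and Kar [2026] studied how sign-like updates treat rare tokens.

Instability on smooth convex losses is known for accelerated gradient descent [Attia and Koren, 2021] and for mirror descent [Vansover-Hager et al., 2026]. Our lower bound borrows two ideas from stochastic convex optimization. One is a maximum over codewords [Feldman, 2016]. The other is to store the sample in the iterate and decode it later [Schliserman et al., 2025; Livni, 2024]. Our construction differs in writing the codeword into the running maximum of Padam. The upper bound uses classical chaining [Dudley, 1967] and the entropy of $\ell_q$ balls [Schütt, 1984], and we prove the form that we need.

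Section 2 reviews Padam and Section 3 explains where the threshold comes from. Section 4 contains the generalization theory, Section 5 combines it with a convergence analysis, and Section 6 concludes. The remaining proofs are in the appendices.

**Notation.** Powers, quotients and maxima of vectors act entrywise, and $0/0=0$. We write $a_+=\max\{a,0\}$, $r'$ for the conjugate exponent of $r$, and $\bar u$ for the average entry of a vector $u$. The norm $\|g\|_{(k)}$ is the sum of the $k$ largest values of $|g_i|$. The constants $c,C>0$ depend only on $p,\beta_1,\beta_2$ and may change between lines. The symbols $\tilde O$ and $\tilde\Theta$ hide logarithmic factors.

## 2 Review of Padam

Let $S=(\xi_1,\dots,\xi_n)$ be an i.i.d. sample and let $f(x;\xi)$ be a loss on $\mathbb R^d$. Define
$$F(x)=\mathbb E f(x;\xi),\qquad F_S(x)=\frac1n\sum_{j=1}^nf(x;\xi_j),\qquad Z(x)=F(x)-F_S(x).$$
We call $Z$ the *generalization gap*.

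Fix $\beta_1,\beta_2\in[0,1)$ and deterministic step sizes $\alpha_t>0$. Padam starts from $m_0=v_0=\hat v_0=0$ and a fixed point, which we take to be $x_1=0$. At step $t\le T$ it computes the average gradient $g_t$ at $x_t$ over a batch from $S$ and sets
$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,$$
$$\hat v_t=\max\{\hat v_{t-1},v_t\},\qquad h_t=m_t/\hat v_t^{\,p},\qquad x_{t+1}=x_t-\alpha_th_t.$$

Throughout,
$$\theta=1-2p,\qquad \tau_t=\sum_{j<t}\alpha_j,\qquad \tau=\tau_{T+1}.$$
We call the total learning rate $\tau$ the *budget*. Padam runs *in epochs* if each pass splits $S$ into batches of equal size and visits them in some order. This includes random reshuffling and the full batch.

## 3 How Far Padam Can Move

The exponent enters our upper bound through one inequality.

**Lemma 3.1.** For all $t$ and $i$, $|h_{t,i}|\le(1-\beta_2)^{-p}\max_{j\le t}|g_{j,i}|^\theta$. If $\|g_j\|_r\le G$ for all $j$, then $\|x_t\|_{r/\theta}\le(1-\beta_2)^{-p}G^\theta\tau$ for all $t\le T+1$, where $r/0=\infty$.

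*Proof.* The running maximum gives $\hat v_t\ge(1-\beta_2)g_j^2$ for every $j\le t$. Hence
$$|h_t|\le(1-\beta_2)^{-p}\sum_{j\le t}(1-\beta_1)\beta_1^{t-j}|g_j|^\theta .$$
The weights sum to at most one, and the $\ell_{r/\theta}$ norm of $|g_j|^\theta$ is at most $G^\theta$. ∎

Suppose the gradients have $\ell_1$ norm at most one. Then Padam can move $k$ coordinates by about $\tau k^{-\theta}$ each. Fitting sampling noise with $k$ coordinates gains about $\sqrt{k/n}$ per unit of movement. This suggests a gap of
$$\max_{k\le n}\ \tau k^{1/2-\theta}/\sqrt n .$$
If $p<1/4$, the maximum is at $k=1$, as it is for SGD. If $p>1/4$, it jumps to $k=n$, where each coordinate memorizes about one example. The next section shows that this calculation is correct.

## 4 Generalization Analysis of Padam

**Assumption 4.1 (Bounded gradient).** The loss is differentiable in $x$, and $\|\nabla f(x;\xi)\|_r\le G$ for all $x,\xi$, where $r\in[1,\infty]$.

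The case $r=1$ describes sparse gradients. It holds, with $G$ independent of the vocabulary size, when each example reads a few rows of an embedding table that feeds a fixed Lipschitz network. The case $r=2$ is the usual Lipschitz condition, and $r=\infty$ is the assumption of Chen et al. [2020].

**Assumption 4.2 (Bounded loss).** $|f(x;\xi)|\le B$ for some $B\in(0,\infty]$. If $B=\infty$, we only require that $f(0;\xi)$ is integrable.

Define
$$\gamma=\frac{2-2p}{r}-1,\qquad A=\tau G^{2-2p},\qquad \Lambda=\log\big(2nd(1+A/B)\big),$$
$$\Psi=\max_{1\le k\le d}\ \min\{B,\ Ak^{-\gamma}\}\cdot\min\big\{1,\sqrt{k/n}\big\}.\tag{4.1}$$

**Theorem 4.3 (Upper bound).** Let $p\in[0,1/2]$. Under Assumptions 4.1 and 4.2, for all step sizes and all choices of batches,
$$\mathbb E\max_{t\le T+1}|Z(x_t)-Z(x_1)|\le C\,\Psi\Lambda^{3/2}.$$
Since $\mathbb EZ(x_1)=0$, the same bound holds for the expected gap of any iterate, even one selected using the sample.

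**Theorem 4.4 (Lower bound).** Let $p\in[0,1/2]$ and $d\ge72$, and fix $n,r,G,B,\tau$. There are a distribution and a loss with Lipschitz gradient, satisfying Assumptions 4.1 and 4.2, with the following property. If Padam runs in epochs, with any batch size and any nonincreasing steps of total $\tau$ such that $\alpha_1\le c\tau/(n^3d)$, then
$$\mathbb EZ(x_{T+1})\ge c\,\Psi.$$
For $p>0$ the loss can be taken convex, provided that $|f|\le B$ is required only at the iterates.

Evaluating (4.1) gives three phases.

**Corollary 4.5.** Let $G=1$, $B=\infty$ and $d\ge\max\{n,72\}$. The worst-case expected gap over losses and schedules of budget $\tau$ is as follows.

| Exponent | Worst-case gap |
|---|---|
| $p\le1-3r/4$ | $\tilde\Theta(\tau n^{-1/2})$ |
| $1-3r/4\le p\le1-r/2$ | $\tilde\Theta(\tau n^{-\gamma})$ |
| $p\ge1-r/2$ | $\tilde\Theta(\tau d^{-\gamma})$, with $\gamma\le0$ |

**Remark 4.6.** For $r=1$ the gap is $\tilde\Theta(\tau n^{-\min\{1/2,\,1-2p\}})$. Every $p\le1/4$ can therefore use the same budget as SGD at no cost. A larger exponent must divide the budget by $n^{2p-1/2}$ to keep the same gap, and for Amsgrad this factor is $\sqrt n$. This is a statistical counterpart of the "small learning rate dilemma" described by Chen et al. [2020]. For $r=2$ the gap is $\tilde\Theta(\tau d^{\,p})$.

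**Remark 4.7.** On convex losses that are $G$-Lipschitz and $L$-smooth in $\ell_2$, SGD without momentum and with $\alpha_t\le2/L$ has expected gap at most $2G^2\tau/n$, whatever $L$ is [Hardt et al., 2016]. Theorem 4.4 shows that this benefit of convexity disappears for every $p>0$, however small the steps are. The hard loss has a large smoothness constant, and the constant $c$ deteriorates as $p\downarrow0$.

For dense gradients, the damage also appears in the test loss.

**Theorem 4.8.** Let $p\in(0,1/2]$ and $n\ge1$. In each case below there is a smooth convex problem with $\|\nabla f\|_2\le1$, and with a minimizer of $F$ in the Euclidean unit ball, such that every convex combination $x$ of the iterates satisfies $F(x)-\min F\ge c$.

(a) The dimension is $98n$, and Padam runs in epochs with nonincreasing steps $\alpha_t\le cn^{-5}$.

(b) The dimension is $O(n^{(1-p)/p})$, the loss is $1$-smooth, and the steps and batches are arbitrary.

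By Remark 4.7, gradient descent with small steps and budget $\sqrt n$ has expected excess loss $O(n^{-1/2})$ on both problems.

## 5 Convergence and the Choice of the Exponent

Equal budgets do not mean equal progress, so we now compare exponents at a common training goal. This section uses the full batch.

**Assumption 5.1 (Sparse smooth loss).** We have $|f|\le1$ and $\|\nabla f(x;\xi)-\nabla f(x';\xi)\|_1\le\|x-x'\|_\infty$. Moreover, $|\partial_if(x;\xi)|\le a_i(\xi)$ for some functions $a_i$ with $\sum_ia_i(\xi)\le1$.

After rescaling, this covers the embedding example above whenever the network and its first two derivatives are bounded. We call $x$ *$k$-stationary* if $\|\nabla F_S(x)\|_{(k)}\le1/10$. Then no unit change of $k$ coordinates improves the training loss by more than $1/10$ to first order. This is what we mean by fitting $k$ features.

**Theorem 5.2.** Under Assumption 5.1, let $\alpha_t=cT^{-p}$ with $c$ small enough. Then for every $k\le d$,
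$$\frac1T\sum_{t=1}^T\|\nabla F_S(x_t)\|_{(k)}^2\le\frac{Ck^{1-2p}}{T^{1-p}}.$$
The bound also holds if $\hat v_0=\nu^2\mathbf 1$ with $\nu\le1/k$.

**Corollary 5.3 (The threshold $p=1/4$).** Let $C\log^2(2n)\le k\le n\le d$, and consider the worst case over Assumption 5.1.

(a) A budget of order $k^{1-2p}$ is necessary and sufficient to reach a $k$-stationary iterate, and $O(k^{(1-2p)/(1-p)})$ iterations suffice.

(b) For every schedule with $\alpha_t\le1$ and a budget of this order, the worst-case expected gap is
$$\tilde\Theta\Big((k/n)^{\min\{1/2,\,1-2p\}}\Big).$$

| Exponent | Budget | Iterations that suffice | Gap |
|---|---|---|---|
| $p=0$ (SGD with momentum) | $k$ | $k$ | $(k/n)^{1/2}$ |
| $p=1/8$ | $k^{3/4}$ | $k^{6/7}$ | $(k/n)^{1/2}$ |
| $p=1/4$ | $k^{1/2}$ | $k^{2/3}$ | $(k/n)^{1/2}$ |
| $p=3/8$ | $k^{1/4}$ | $k^{2/5}$ | $(k/n)^{1/4}$ |
| $p=1/2$ (Amsgrad) | $1$ | $1$ | $1$ |

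With steps $\alpha_t\le1$, part (a) shows that SGD needs $\Omega(k)$ iterations. Hence every $p\in(0,1/4]$ is polynomially faster than SGD and has the same worst-case gap. The next result shows that the fourth root cannot be improved by changing the shape of the preconditioner.

**Proposition 5.4.** Replace $\hat v_t^{-p}$ by $\psi(\hat v_t)$, where $\psi$ is a fixed positive nonincreasing function. Suppose that for $r=G=1$, $B=\infty$ and every $n=d$, the method has worst-case expected gap $\tilde O(\tau/\sqrt n)$, as SGD does. Then its worst-case budget for $k$-stationarity is at least $\sqrt k$, up to logarithmic factors.

**Remark 5.5.** One can do better by tuning the preconditioner to $k$. Take $p=1/2$ and $\hat v_0=k^{-2}\mathbf 1$, a floor similar to the large denominator constant of Zaheer et al. [2018]. Theorem 5.2 gives a $k$-stationary iterate in $O(1)$ steps. Since $\|h_t\|_1\le k$, Lemma A.1 with $q=1$ gives a gap of $\tilde O(\sqrt{k/n})$. The full speed of Amsgrad is therefore compatible with the gap of SGD, but no choice of the exponent alone achieves both.

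## 6 Conclusions and Future Work

We determined the worst-case generalization gap of Padam up to logarithmic factors. Partial adaptivity closes the gap for sparse gradients exactly when $p\le1/4$, and it gives a polynomial speed-up in that range. For dense gradients, every positive exponent has a cost that depends on the dimension.

These are worst-case results, and they do not predict the test error of a particular network. The lower bound of Theorem 4.4 uses small steps, and the comparison in Section 5 uses the full batch. It would be useful to remove both restrictions and to find the optimal logarithmic factors.

## A Proof of the Main Theory

We use three lemmas, proved in Appendix B.

**Lemma A.1.** Let $q\in[1,\infty]$ and $R>0$. Define $\Psi$ and $\Lambda$ as in Section 4, but with $\gamma=1/q-1/r'$ and $A=GR$. Under Assumptions 4.1 and 4.2,
$$\mathbb E\sup_{\|x\|_q\le R}|Z(x)-Z(0)|\le C\Psi\Lambda^{3/2}.$$

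Most of our lower bounds use examples $\xi=(I,\sigma)\in[\kappa]\times\{\pm1\}$. For such a sample, define $e\in\mathbb R^\kappa$ by
$$e_i=\frac1n\sum_{j=1}^n\sigma_j1\{I_j=i\}.$$

**Lemma A.2.** Let $N\ge24\kappa$ be even. There is a loss on $\mathbb R^{\kappa+2N}$ with Lipschitz gradient and $\|\nabla f\|_\infty\le C$, convex if $p>0$, with the following properties. Run Padam in epochs with nonincreasing steps and $\alpha_1\le c/(n^3N)$.

(a) If $\xi$ is uniform and $\tau=2$, then for every sample, $|f(x_t;\xi)|\le CN$ for all $t,\xi$, and $Z(x_{T+1})\ge cN\|e\|_1$.

(b) Suppose $p>0$, $\kappa=2n$, $I$ is uniform and $\sigma\equiv-1$. Then $F$ has a minimizer of $\ell_\infty$ norm at most $C$. For every budget, every convex combination $x$ of the iterates satisfies $F(x)-\min F\ge cN$.

**Lemma A.3.** If $\xi$ is uniform and $\kappa\le n$, then $\mathbb E\|e\|_1\ge\frac12\sqrt{\kappa/n}$.

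We also use a scaling identity that is immediate from the updates. For $\lambda,s>0$, Padam on $\lambda sf(x/s;\xi)$ with steps $\alpha_t$ has iterates $sx_t$, where $x_t$ are the iterates on $f$ with steps $\alpha_t\lambda^\theta/s$.

### A.1 Proof of Theorem 4.3

By Lemma 3.1, we may apply Lemma A.1 with $q=r/\theta$ and $R=(1-\beta_2)^{-p}G^\theta\tau$. Here $1/q-1/r'=(2-2p)/r-1$. A constant factor in $A$ changes $\Psi$ and $\Lambda$ by constant factors only. ∎

### A.2 Proof of Theorem 4.4

Let $k$ attain the maximum in (4.1). Put $N=24\max\{1,\lfloor k/72\rfloor\}$ and $\kappa=\min\{n,N/24\}$. Then $\kappa+2N\le d$, $N\asymp k$ and $\kappa\asymp\min\{n,k\}$.

Scale the loss of Lemma A.2 with $s=\tau\lambda^\theta/2$, so that budget $\tau$ corresponds to budget $2$. The scaled gradients have $\ell_r$ norm at most $C\lambda N^{1/r}$. The scaled losses at the iterates are at most $C\tau\lambda^{1+\theta}N$ in absolute value. Choose the largest $\lambda$ for which these two bounds are at most $G$ and $B/2$. Then
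$$\tau\lambda^{1+\theta}N\asymp\min\{B,AN^{-\gamma}\}.$$
Lemmas A.2(a) and A.3 give
$$\mathbb EZ(x_{T+1})\ge c\,\tau\lambda^{1+\theta}N\sqrt{\kappa/n}\ge c\Psi.$$

If $B<\infty$, we obtain a globally bounded loss by composing with a smooth $1$-Lipschitz function that is bounded by $B$ and equals the identity on $[-B/2,B/2]$. This changes neither the iterates nor their losses. ∎

### A.3 Proof of Theorem 4.8

(a) Apply Lemma A.2(b) with $N=48n$, and scale with $\lambda=s=1/(C\sqrt N)$. The gradients and the minimizer then have Euclidean norm at most one, and the excess loss is at least $c$. The scaling multiplies the steps by at most $C\sqrt N$, so $\alpha_1\le cn^{-5}$ suffices.

(b) Let $M=2n$ and $m=\lceil(4M)^{\theta/p}\rceil$. Use one coordinate $z$ and $M$ blocks of $m$ coordinates. Let $s_j$ be the sum of block $j$ divided by $\sqrt m$. For $I$ uniform on $[M]$, set
$$f(x;I)=\frac12\Big[\log(1+e^{s_I})-\frac1{2M}\sum_js_j+\log\cosh(z-1)\Big].$$
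This loss is convex, $1$-Lipschitz and $1$-smooth. It is minimized in expectation at $z=1$ with all blocks zero, and
$$F(x)-\min F=\frac1{2M}\sum_j\log\cosh(s_j/2)+\frac12\log\cosh(z-1).$$

At least half of the blocks do not occur in $S$. Their coordinates have the constant gradient $-1/(4M\sqrt m)$, so at step $t$ they satisfy
$$s_j\ge(1-\beta_1)\tau_tm^p(4M)^{-\theta}\ge c\tau_t.$$
Lemma 3.1 also gives $|z|\le C\tau_t$. Both inequalities survive convex combinations, with $\tau_t$ replaced by its average. Thus either $|z|\le1/2$, or $s_j\ge c$ on half of the blocks. In both cases the excess loss is at least $c$. ∎

### A.4 Proof of Theorem 5.2

Write $\alpha=\alpha_t$, $s_t=\|h_t\|_\infty$ and $P_t=\langle m_t,h_t\rangle\ge0$. Let $\zeta_t=m_t-(1-\beta_1^t)g_t$. Smoothness gives
$$\|\zeta_t\|_1\le\sum_{j\le t}(1-\beta_1)\beta_1^{t-j}\|g_j-g_t\|_1\le\alpha\sum_{l<t}\beta_1^{t-l}s_l,$$
and hence $\sum_t\|\zeta_t\|_1^2\le C\alpha^2\sum_ts_t^2$. We also have
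$$F_S(x_{t+1})\le F_S(x_t)-\alpha\langle g_t,h_t\rangle+\tfrac12\alpha^2s_t^2,\qquad \langle g_t,h_t\rangle\ge P_t-C\|\zeta_t\|_1s_t.$$
Summing over $t$, and using $|F_S|\le1$ and Cauchy–Schwarz, yields
$$\alpha\sum_tP_t\le2+C\alpha^2\sum_ts_t^2.\tag{A.1}$$

Let coordinate $i$ attain $s_t$. If $\hat v_{t,i}\ge1/T$, then $P_t\ge\hat v_{t,i}^{\,p}s_t^2\ge T^{-p}s_t^2$. Otherwise, $|m_{t,i}|\le C\hat v_{t,i}^{1/2}$ gives $s_t^2\le CT^{2p-1}$. In both cases
$$s_t^2\le T^pP_t+CT^{2p-1}.$$
For $\alpha=cT^{-p}$ with $c$ small, substituting in (A.1) gives $\alpha\sum_tP_t\le C$ and $\alpha^2\sum_ts_t^2\le C$.

By Assumption 5.1, $\hat v_{t,i}^{1/2}\le\nu+\frac1n\sum_ja_i(\xi_j)$, where $\nu=0$ for the standard initialization. So every set $K$ of $k$ coordinates satisfies
$$\sum_{i\in K}\hat v_{t,i}^{\,p}\le k^\theta\Big(\sum_{i\in K}\hat v_{t,i}^{1/2}\Big)^{2p}\le2k^\theta.$$
Cauchy–Schwarz gives $\|m_t\|_{(k)}^2\le2k^\theta P_t$. Therefore
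$$\sum_t\|g_t\|_{(k)}^2\le C\sum_t\big(k^\theta P_t+\|\zeta_t\|_1^2\big)\le Ck^\theta/\alpha.\qquad∎$$

### A.5 Proof of Corollary 5.3

(a) Sufficiency follows from Theorem 5.2. For necessity, take $f(x)=\frac1k\sum_{i\le k}\sin x_i$. Lemma 3.1 gives $|x_{t,i}|\le C\tau k^{-\theta}$. If $\tau\le ck^\theta$, every iterate therefore has $\|\nabla f\|_{(k)}\ge\cos1$.

(b) With $r=G=B=1$ and $\tau\asymp k^\theta$, the maximum in (4.1) is, up to constants, attained at index $k$ if $\theta\ge1/2$ and at index $n$ if $\theta\le1/2$. Theorem 4.3 gives the upper bound.

For the lower bound, let $\xi$ be uniform on $[\kappa]\times\{\pm1\}$ and set
$$f(x;\xi)=-\frac14\Big[\sigma\tanh x_I+\frac1{2\kappa}\sum_{i\le\kappa}\tanh^2x_i\Big].$$
This loss satisfies Assumption 5.1. Its gap is $Z(x)=\frac14\sum_ie_i\tanh x_i$, and
$$\partial_iF_S(x)=-\tfrac14\big(e_i+\kappa^{-1}\tanh x_i\big)\operatorname{sech}^2x_i.$$

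Consider a coordinate with $e_i\ne0$. By symmetry we may assume $e_i\ge1/n$. Then $x_{t,i}$ is increasing. Put $Y_t=e_i+x_{t,i}/\kappa$, so that $\hat v_{t,i}\le Y_t^2$. While $x_{t,i}\le1$ we have $-m_{t,i}\ge cY_t$, and hence
$$x_{t+1,i}-x_{t,i}\ge c\alpha_tY_t^\theta.\tag{A.2}$$

If $\theta\le1/2$, take $\kappa=n$. Then (A.2) gives $x_{T+1,i}\ge\min\{1,c\tau n^{-\theta}\}$. Lemma A.3 yields $\mathbb EZ(x_{T+1})\ge c(k/n)^\theta$.

If $\theta>1/2$, take $\kappa=\min\{n,\lfloor(\tau/(C_1\log2n))^{1/\theta}\rfloor\}$ for a large constant $C_1$. The lower bound on $k$ ensures $\kappa\ge1$. Put $X_t=1/n+x_{t,i}$. While $x_{t,i}\le1$, we have $X_t\le2$ and $Y_t\ge X_t/\kappa$, so (A.2) gives $X_{t+1}\ge(1+c\alpha_t\kappa^{-\theta})X_t$. Since $\alpha_t\le1$, the product of these factors exceeds $2n$. Thus $x_{T+1,i}\ge1$, and Lemma A.3 gives $\mathbb EZ(x_{T+1})\ge c\sqrt{\kappa/n}$, as required. ∎

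### A.6 Proof of Proposition 5.4

Take $f(x;\xi)=-\sigma x_I$ with $\xi$ uniform and $\kappa=n$. The gap is $\sum_ie_ix_i$, and every term is nonnegative. In expectation, at least $n/3$ indices occur exactly once in $S$. Each of them moves by at least $(1-\beta_1)\tau\psi(n^{-2})/n$. The hypothesis therefore forces $\psi(n^{-2})=\tilde O(\sqrt n)$.

On the sine loss of Appendix A.5, the first step gives $\hat v_{t,i}\ge(1-\beta_2)/k^2\ge n^{-2}$ for $n=\lceil k/\sqrt{1-\beta_2}\rceil$. Each coordinate thus moves by at most $\tau\psi(n^{-2})/k=\tilde O(\tau/\sqrt k)$. Reaching $k$-stationarity requires some coordinate to move by more than one. ∎

## B Proof of Technical Lemmas

### B.1 Proof of Lemma A.1

The loss is $G$-Lipschitz in $\ell_{r'}$. Let $\|x\|_q\le R$. Define $\pi_*x$ by rounding every coordinate toward zero on a grid of mesh
$$\frac{Rd^{-1/q}}{\sqrt n\,(1+dA/B)}.$$
This map takes at most $e^{Cd\Lambda}$ values. Since $d^{-\gamma}\le d$,
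$$G\|x-\pi_*x\|_{r'}\le\min\{B,Ad^{-\gamma}\}/\sqrt n\le\Psi.$$
It therefore suffices to bound $Z(\pi_*x)-Z(0)$.

Suppose $\gamma\ge0$. Define $\pi_kx$ by keeping the $k$ largest coordinates and rounding them toward zero with mesh $Rk^{-1/q}$. This map takes at most $(3d^2)^k$ values. The discarded coordinates are at most $Rk^{-1/q}$ in absolute value, so their $\ell_{r'}$ norm is at most $Rk^{-\gamma}$. The rounding error obeys the same bound. Hence $\|x-\pi_kx\|_{r'}\le2Rk^{-\gamma}$.

Join $0$ to $\pi_*x$ through $\pi_1x,\pi_2x,\pi_4x,\dots$, using the powers of two up to $d$. If $\gamma<0$, use instead the single link from $0$ to $\pi_*x$. Its length is at most $Rd^{-\gamma}$ by Hölder's inequality.

Each link has an index $k\le d$ such that its length is at most $CRk^{-\gamma}$ and its pair of endpoints takes at most $e^{Ck\Lambda}$ values. The difference of the losses at its endpoints is bounded by $C\min\{B,Ak^{-\gamma}\}$. By Hoeffding's maximal inequality, the expected largest increment of $Z$ over this link is at most
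$$C\min\{B,Ak^{-\gamma}\}\min\{1,\sqrt{k\Lambda/n}\}\le C\Psi\sqrt\Lambda.$$
There are $O(\Lambda)$ links. ∎

### B.2 Proof of Lemma A.2

Write $x=(y,z,u)\in\mathbb R^\kappa\times\mathbb R^N\times\mathbb R^N$. The block $y$ records the signs of $e$. The block $z$ is a timer that briefly activates a term reading these signs. That term raises $\hat v$ on half of the coordinates of $u$, which slows them permanently. As a result, $u$ grows into a codeword determined by the sample.

**The code.** There are vectors $b_w\in\{\pm1\}^N$, indexed by $w\in\{\pm1\}^\kappa$, whose entries sum to zero and which satisfy $|\langle b_w,b_{w'}\rangle|\le N/2$ for $w\ne w'$. Indeed, take $b_w=(a_w,-a_w)$ with independent uniform $a_w\in\{\pm1\}^{N/2}$. By Hoeffding's inequality, the failure probability is less than $4^\kappa e^{-N/16}\le1$.

**The loss for $p>0$.** Set
$$\mu=\sqrt{1-\beta_2}\;100^{-1/(2p)},\qquad D=\mu^\theta,\qquad \eta=\mu/1000,$$
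$$U=6(1-\beta_2)^{-p},\qquad Q=4U,\qquad z_0=(2Q)^\theta.$$
Let $\rho=c_1/n$, $\delta=c_2\rho/N$ and $\varepsilon=c_3\delta$, where $c_1,c_2,c_3$ are chosen small in this order. In particular, $\rho\le\eta D/4$. The constants in $O(\cdot)$ below do not depend on $c_1,c_2,c_3$. We assume $\alpha_1\le\varepsilon/n^2$. Define
$$J_w=Q(\bar z-z_0)+\frac{\langle w,y\rangle-\kappa\rho}{N}-\frac1N\sum_{j:\,b_{w,j}=-1}(u_j-D),$$
and let $\phi=\phi_1+\dots+\phi_5$, where
$$\begin{aligned}
\phi_1&=-\sigma y_I-\frac1{2n}\sum_iy_i+3\sum_i(|y_i|-\rho)_+,\\
\phi_2&=2QN(z_0+\delta-\bar z)_+,\\
\phi_3&=N\big(\max_wJ_w\big)_+,\\
\phi_4&=\mu N(1.55D-\bar u)_+,\\
\phi_5&=\eta N\Big(\max_{w:\,w_I\ne\sigma}\langle b_w,u\rangle/N-D/3\Big)_+.
\end{aligned}$$
Let $f$ be the convolution of $\phi$ with a smooth symmetric density supported in $[-\varepsilon,\varepsilon]^{\kappa+2N}$. Then $f$ is convex and has Lipschitz gradient. Its partial derivatives are bounded by $6$ on $y$, by $2Q$ on $z$ and by $2$ on $u$. By Lemma 3.1, the coordinates of $y$ and $u$ move at most $U$ per unit of budget, and those of $z$ at most $UQ/3$.

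A piece of a maximum is *active* at $x$ if it attains the maximum somewhere in the $\varepsilon$-box around $x$. A term is *off* if it vanishes on this box. Put
$$\hat w_i=\operatorname{sign}\big(e_i+\tfrac1{2n}\big).$$
Since $ne_i$ is an integer, $|e_i+\frac1{2n}|\ge\frac1{2n}$ and $e_i\hat w_i=|e_i|$.

**Step 1: Removing momentum and batch noise.** Let $\tilde g_t$ be $g_t$ with the batch average of the term $-\sigma y_I$ replaced by its average over $S$. We claim that for every coordinate $i$ and all $t<t'$,
$$x_{t',i}-x_{t,i}=-\sum_{j=t}^{t'-1}\alpha_j\hat v_{j,i}^{-p}\,\tilde g_{j,i}+O(\varepsilon).\tag{B.1}$$

The weights $\alpha_j\hat v_{j,i}^{-p}$ are nonincreasing. Every entry of $g_1$ has absolute value at least $\min\{\mu,1/(2n)\}$, so the weights are $O(n\alpha_1)$. The partial sums of $g_j-m_j$ equal $\beta_1m_j/(1-\beta_1)$ and are bounded. The partial sums of $g_j-\tilde g_j$ vanish after each epoch and are at most $2n$. Summation by parts now gives (B.1).

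We will use the following *barrier principle*. If $\tilde g_{t,i}\ge0$ whenever $x_{t,i}>a$, and the coordinate starts at or below $a$, then it never exceeds $a+O(\varepsilon)$. To see this, apply (B.1) from its last visit at or below $a$. The same holds with the inequalities reversed.

All coordinates of $z$ remain equal. Outside $[-\rho-\varepsilon,\rho+\varepsilon]$, the last term of $\phi_1$ dominates the gradient of $y_i$. Above $z_0+\delta+\varepsilon$, the gradient of $z$ is nonnegative. So at all times,
$$|y_i|\le\rho+O(\varepsilon),\qquad \bar z\le z_0+\delta+O(\varepsilon).\tag{B.2}$$

**Step 2: Recording the sample.** Let $t_1$ be the first time with $\tau_t\ge1-C_0\varepsilon$, for a large constant $C_0$. We show by induction that $\phi_3$ and $\phi_5$ are off before $t_1$.

While they are off, $z$ and $u$ have the constant gradients $-2Q$ and $-\mu$. A constant gradient $-a$ gives a displacement $a^\theta\tau_t+O(\alpha_1)$. Hence $\bar z=z_0\tau_t+O(\varepsilon)$, and all $u_j$ equal a common value $D\tau_t+O(\varepsilon)$. It follows that $\langle b_w,u\rangle=0$ and
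$$J_w\le(Qz_0-D/2)(\tau_t-1)+O(\varepsilon).$$
For $C_0$ large, both terms stay off.

Whenever $\hat w_iy_i<\rho-\varepsilon$, the gradient $\tilde g$ pushes $y_i$ in the direction $\hat w_i$ with magnitude at least $1/(2n)$. Also $\hat v^p\le6$. By (B.1), $\hat w_iy_i$ reaches $\rho-\varepsilon$ within budget $1/20$. By the barrier principle, it then stays above $\rho-O(\varepsilon)$. Thus at time $t_1$,
$$y_i=\rho\hat w_i+O(\varepsilon),\qquad \bar z=z_0+O(\varepsilon),\qquad u_j=D+O(\varepsilon),\qquad J_{\hat w}=O(\varepsilon).$$

**Step 3: Writing the codeword into $\hat v$.** Let $t_2$ be the first time with $\tau_t\ge\tau_{t_1}+8Q\delta/\mu$. Between $t_1$ and $t_2$, the coordinates of $y$ and $u$ move by at most $\rho/4$. So $y$ keeps its signs, $\phi_5$ is off and $\phi_4$ is linear. All gradients of $u$ so far are at most $-\mu$, so $u$ is increasing. For $w\ne\hat w$, (B.2) gives
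$$J_w\le Q\delta-\rho/N+O(\varepsilon)\le-\rho/(2N).$$
Hence $J_{\hat w}$ is the only score that can be active in $\phi_3$.

Consider the first $\delta/(UQ)$ units of budget after $t_1$. In this interval $\bar z\le z_0+\delta/3+O(\varepsilon)$, so $\phi_2$ is linear and the gradient of $z$ lies in $[-2Q,-Q]$. By (B.1), $\bar z$ grows at rate at least $1/2$, up to an error $O(\varepsilon)$. The motion of $y$ and $u$ lowers $J_{\hat w}$ at rate at most $U$. At the end of the interval, therefore,
$$J_{\hat w}\ge(Q/2-U)\frac{\delta}{UQ}-O(\varepsilon)=\frac\delta Q-O(\varepsilon).$$
At this step, which precedes $t_2$, we have $\phi_3=NJ_{\hat w}$ on the whole $\varepsilon$-box.

Call $u_j$ *slow* if $b_{\hat w,j}=-1$, and *fast* otherwise. The slow coordinates receive the gradient $-1-\mu$ at this step. From then on,
$$\hat v\ge1-\beta_2\quad\text{on the slow coordinates}.\tag{B.3}$$
The fast coordinates have received only the gradient $-\mu$.

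Since $\hat v^p\le2$ on $u$, (B.1) gives $u_j\ge D+3Q\delta$ for all $j$ at time $t_2$. With (B.2), this implies $J_w\le-Q\delta/2+O(\varepsilon)$ for every $w$. So $\phi_3$ is off at $t_2$, and it stays off as long as $u$ is nondecreasing.

**Step 4: Proof of (a) for $p>0$.** We show by induction that after $t_2$, the term $\phi_3$ is off and $\phi_4$ is linear. While this holds, all gradients of $u$ lie in $[-\mu-\eta,-\mu+\eta]$. So $u$ increases, and $\phi_3$ stays off.

A fast coordinate has had gradients in this interval from the start. It therefore equals $D\tau_t$ up to a relative error of $0.003$ and an additive error $O(\varepsilon)$. For a slow coordinate, we use (B.1), (B.3) and the identity $\mu(1-\beta_2)^{-p}=D/100$. They show that it stays in $[D,1.02D]$ while $\tau_t\le2$. Thus $\bar u\le1.52D$, which completes the induction.

At the final time, $\|u-1.5D\mathbf 1-0.5Db_{\hat w}\|_\infty\le0.02D$. Consequently,
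$$\langle b_{\hat w},u\rangle/N\ge0.48D,\qquad \langle b_w,u\rangle/N\le0.27D\quad(w\ne\hat w).\tag{B.4}$$
The smoothed $\phi_5$ therefore equals $H\cdot1\{\hat w_I\ne\sigma\}=H(1-\sigma\hat w_I)/2$, where $H\ge\eta ND/7$ does not depend on $\xi$. The only other term that depends on $\xi$ is $-\sigma y_I$. Hence
$$Z(x_{T+1})=\frac H2\sum_ie_i\hat w_i+\sum_ie_iy_i\ge\Big(\frac H2-2\rho\Big)\|e\|_1\ge\frac H4\|e\|_1.\tag{B.5}$$
Finally, $|f(0;\xi)|\le CN$, and all coordinates and partial derivatives are bounded by $C$ along the trajectory. So $|f(x_t;\xi)|\le CN$.

**Step 5: Proof of (b).** Extend the schedule, if necessary, by repeating its last step. Steps 1–3 hold for every sample, so they still apply. Now $\hat w_i=-1$ exactly when $i$ occurs in $S$. For a training example, the maximum in $\phi_5$ therefore excludes $\hat w$.

Up to time $t_2$, all fast coordinates share a value $u^+$ and all slow coordinates share a value $u^-$. We show by induction that this persists, that $\phi_3$ is off, and that $\phi_5$ is off on training examples.

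While this holds, all coordinates of $u$ have a common gradient in $[-\mu,0]$, which vanishes when $\bar u>1.55D+\varepsilon$. So $u$ is nondecreasing, and (B.1) gives $\bar u\le1.55D+O(\varepsilon)$. Since $u^\pm\ge D$, we obtain $|\langle b_w,u\rangle|/N\le0.28D$ for $w\ne\hat w$. This completes the induction.

The fast coordinates have $\hat v\le\mu^2$. By (B.1) and (B.3), the growth of $u^-$ after $t_2$ is at most $1/100$ of the growth of $u^+$, plus $O(\varepsilon)$. Hence $u^-\le1.02D$ at all times. The same bound holds for convex combinations of iterates.

Because $\kappa=2n$, the linear part of $\phi_1$ has mean zero. So all five terms have nonnegative expectation, and $f\ge\phi$ by Jensen's inequality. The point $y=0$, $z=(z_0+2\delta)\mathbf 1$, $u=1.6D\mathbf 1$ has $F=0$, so it is a minimizer.

Now take a convex combination of iterates. If $\bar u\le1.5D$, then $\phi_4\ge\mu ND/20$. Otherwise $\langle b_{\hat w},u\rangle/N=\bar u-u^-\ge0.48D$. Then $\phi_5\ge\eta ND/7$ whenever $I$ does not occur in $S$, an event of probability at least $1/2$. In both cases $F\ge cN$.

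**Step 6: Proof of (a) for $p=0$.** Take $D=4$ and $\eta=1/1000$, choose $\rho,\delta,\varepsilon$ as before, and smooth $\phi_1+\phi_5+\phi_6$, where
$$\phi_6=-N\big(\max_wJ'_w\big)_+,\qquad J'_w=\frac{\langle w,y\rangle-\kappa\rho+\rho/2+\langle b_w,u\rangle}{N}.$$
The weights in (B.1) are now $\alpha_j$, so (B.1) and the bound on $y$ in (B.2) still hold.

The piece $J'_{\hat w}$ pushes $y_i$ in the direction $\hat w_i$. As long as no other score is active, the argument of Step 2 therefore shows two things. First, $\hat w_iy_i$ never drops by more than $O(\varepsilon)$. Second, $y_i=\rho\hat w_i+O(\varepsilon)$ once $\tau_t\ge1/20$.

Until some $J'_w$ first becomes active, $u=0$. At that time $\langle w,y\rangle\ge\kappa\rho-\rho/2-2N\varepsilon$, which with (B.2) forces $w_iy_i\ge\rho/3$ for all $i$. Thus $w=\hat w$.

From then on, induction gives $\hat w_iy_i\ge\rho/4$ and $u=\Delta_tb_{\hat w}$, with $\Delta_t\in[0,2]$ nondecreasing. Indeed, these conditions imply
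$$J'_w\le J'_{\hat w}-\rho/(2N),\qquad \langle b_w,u\rangle/N\le1\qquad(w\ne\hat w),$$
so no piece indexed by $w\ne\hat w$ is active in $\phi_5$ or $\phi_6$. Moreover, $\phi_5$ is off unless $\Delta_t>1$, and in that case $\phi_6$ is linear and outweighs it.

Once $\tau_t\ge1/20$, we have $J'_{\hat w}\ge\rho/(2N)-O(\varepsilon)$. The gradient of $u$ is then $-b_{\hat w}$ times a number in $[1-\eta,1]$. By (B.1), $\Delta_{T+1}\ge1.92$. So (B.4) holds, and (B.5) and the bound on $|f|$ follow as in Step 4. ∎

### B.3 Proof of Lemma A.3

Let $X=ne_i$ and $s=n/\kappa\ge1$. Then $\mathbb EX^2=s$ and $\mathbb EX^4\le s+3s^2\le4s^2$. By Hölder's inequality,
$$\mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{(\mathbb EX^4)^{1/2}}\ge\frac{\sqrt s}{2}.$$
Summing over the $\kappa$ coordinates and dividing by $n$ proves the claim. ∎
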